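# Approximate Translations Between Chain Graph Interpretations

Claude

*Autonomous unpublished manuscript*

**Abstract**

A chain graph in the Lauritzen-Wermuth-Frydenberg (LWF), Andersson-Madigan-Perlman (AMP) or multivariate regression (MVR) interpretation need not have a Markov equivalent chain graph in another interpretation. It always has inclusion optimal independence maps there, which we call optimal translations. In this paper we ask whether optimal translations can make use of the models that only the target interpretation can represent. We answer this for all six ordered pairs of interpretations.

The answer is all or nothing. From LWF to MVR and from MVR to LWF, every optimal translation is Markov equivalent to a directed acyclic graph (DAG). From MVR to AMP it is Markov equivalent to a chain graph with complete components. In each of the other three directions, every chain graph of the target interpretation occurs, up to Markov equivalence, as an induced subgraph of an optimal translation of a suitable chain graph. We also show that if the independences of a distribution are exactly those that a DAG with latent variables implies among the observed variables, then every inclusion optimal LWF chain graph for it is Markov equivalent to a DAG.

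*Keywords:* Chain graphs, Lauritzen-Wermuth-Frydenberg interpretation, Andersson-Madigan-Perlman interpretation, multivariate regression interpretation, inclusion optimality, latent variables.

## 1. Introduction

Chain graphs (CGs) generalize directed acyclic graphs (DAGs) by allowing one kind of symmetric edge beside the directed ones. Three ways of reading independences from them are in common use: the Lauritzen-Wermuth-Frydenberg (LWF) interpretation [5, 10], the Andersson-Madigan-Perlman (AMP) interpretation [2] and the multivariate regression (MVR) interpretation [4]. Each of them can represent independence models that the other two cannot.

Several authors have studied when a graph of one class is Markov equivalent to a graph of another [1, 2, 20, 23]. Sonntag and Peña [22] gathered necessary and sufficient conditions for five of the six ordered pairs of CG interpretations in one table. Meek and Sadeghi [12] recently characterized Markov equivalence in a class that contains both LWF and MVR CGs. These results concern equality of independence models, and do not say what the best substitute is when equality is impossible. Sonntag and Peña also consider inclusion of models, in connection with Meek's conjecture, but within one interpretation at a time.

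In this paper we study inclusion across interpretations. Given a CG, we look for a CG in another interpretation that states no false independence and to whose model no true independence can be added. Such an *optimal translation* is what an inclusion optimal learning algorithm aims at when the data follow one interpretation and the algorithm assumes another. Our question is whether an optimal translation ever needs to leave the models that the two interpretations share. To our knowledge it has not been asked before. Our contributions are the following:

- A proof that optimal translations from LWF to MVR, from MVR to LWF and from MVR to AMP never leave the shared models. They are obtained by adding a minimal set of edges to the given CG and then translating exactly.
- A proof that in the other three directions optimal translations can contain any CG of the target interpretation as an induced subgraph, up to Markov equivalence.
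- An extension of the result for MVR to LWF to all ancestral graphs. It implies that, under faithfulness and without selection, LWF CGs never describe the observed variables of a latent variable DAG better than DAGs do.
- A proof that Meek's conjecture, although false for MVR CGs, holds from any MVR CG to any LWF CG when one exact translation is allowed on the way.

The closest earlier results are these. The minimal DAG independence maps of an undirected graph are known to be chordal [7, Section 4.5]. Kashimura and Takemura [6] introduced minimal triangulations of LWF CGs and showed that each single separation survives in one of them. We show that one triangulation preserves all the separations of any given MVR independence map at once. Lauritzen and Richardson [9] showed that latent variables do not in general reproduce an LWF model exactly. We show that under faithfulness they do not even make a non-DAG LWF model inclusion optimal. This contrasts with the result of Peña [15] that every LWF and AMP CG is inclusion optimal for the independences common to some *set* of DAGs under conditioning.

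Section 2 fixes the notation and states the known results that we use. Section 3 defines optimal translations and summarizes our findings. Sections 4 and 5 treat the two kinds of behaviour, Section 6 treats Meek's conjecture, and Section 7 concludes. Most proofs are given in Appendices A, B and C.

## 2. Notation

Graphs are defined over a finite set $V$ and have at most one edge between two nodes. An edge is an *arrow* $a\to b$, an *undirected* edge $a-b$ or a *bidirected* edge $a\leftrightarrow b$. The last two are *non-directed*. We write $G_W$ for the subgraph of $G$ induced by $W$.

The *parents* $pa_G(X)$ of a set $X$ are the nodes outside $X$ with an arrow into $X$, and $cl_G(X)=X\cup pa_G(X)$. The *neighbours* of a node are the nodes joined to it by an undirected edge. A set is *closed* if it contains the parents and neighbours of its members, and $An_G(X)$ is the smallest closed set containing $X$. A *route* is a sequence of nodes, possibly with repetitions, in which consecutive nodes are adjacent.

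A *chain* is an ordered partition $(B_1,\dots,B_k)$ of $V$ into *blocks*. We write $T_i$ for the union of the blocks up to and including $B_i$. A graph is *consistent* with the chain if every non-directed edge lies inside a block and every arrow points to a later block. An LWF or AMP CG is a graph with arrows and undirected edges that is consistent with some chain. An MVR CG is defined likewise with arrows and bidirected edges. The *components* of a CG are the connected components of its non-directed edges.

An *ancestral graph* [18] may contain all three types of edges. It has no directed cycle, no directed path between the ends of a bidirected edge, and no arrowhead at an end of an undirected edge. Every MVR CG is an ancestral graph. A *district* is a connected component of the bidirected edges.

For a closed set $A$ we define the undirected *moral graph* $G^m_A$ over $A$ as follows.

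- Let $G$ be an LWF CG. The *closure graph* of a component $C$ is the skeleton of $G_{cl_G(C)}$ with $pa_G(C)$ made complete. Then $G^m_A$ is the union of the closure graphs of the components inside $A$.
- Let $G$ be an ancestral graph. Then $G^m_A$ consists of the undirected edges of $G_A$ and of a complete graph on $cl_G(D)$ for each district $D$ of $G_A$.

In both cases $X\perp_G Y\mid Z$ holds iff $Z$ separates $X$ from $Y$ in $G^m_{An_G(X\cup Y\cup Z)}$ [5, 17, 18]. Since $G^m_A$ grows with $A$, separation in $G^m_A$ for a larger closed set $A$ is sufficient.

Consider an inner node $b$ of a route together with its two edges on the route. In an MVR CG it is a *collider* if neither edge is an arrow out of $b$. In an AMP CG it is a collider if, in addition, at least one edge is an arrow into $b$. In an LWF CG it is a collider if both edges are arrows into $b$. A route in an AMP or MVR CG is *$Z$-open* if its colliders are in $Z$ and its other inner nodes are not. In these two interpretations $X\perp_G Y\mid Z$ holds iff there is no $Z$-open route from $X$ to $Y$ [11, 14, 18].

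A route $(a,b,c)$ with $a$ and $c$ distinct and non-adjacent is an *unshielded triple*. A *complex* is an induced path $a\to v_1-\dots-v_r\leftarrow c$ with $r\ge 1$. The *independence model* $I(G)$ is the set of separations of $G$ in its own interpretation. Two graphs are *Markov equivalent* if their models are equal. Adding edges to a CG can only remove separations.

We use the following known facts.

**(F1) Pairwise statements.** Let the CG $H$ be consistent with a chain. For distinct $a\in T_i$ and $b\in B_i$ put

$$
S(a,b)=\begin{cases}T_i\setminus\{a,b\}&\text{if $H$ is LWF, or $H$ is AMP and } a\in B_i,\\ T_{i-1}\setminus\{a\}&\text{if $H$ is MVR, or $H$ is AMP and } a\notin B_i.\end{cases}
$$

The *pairwise statements* of $H$ are the statements $a\perp b\mid S(a,b)$ for non-adjacent $a$ and $b$. If $G$ is a CG in any interpretation or an ancestral graph, then $I(H)\subseteq I(G)$ iff all of them hold in $G$.

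Indeed, some regular Gaussian distribution is faithful to $G$ [11, 13, 18]. Let $\Gamma$ and $\Lambda$ be the coefficient matrix and the residual covariance matrix of the regression of $B_i$ on $T_{i-1}$. The pairwise statements say that the entries for the missing edges vanish in $\Lambda^{-1}\Gamma$ and $\Lambda^{-1}$ (LWF), in $\Gamma$ and $\Lambda^{-1}$ (AMP), or in $\Gamma$ and $\Lambda$ (MVR). These zeros characterize the Gaussian distributions that are Markovian with respect to $H$ [2, 8, 21]. Blocks with several components are allowed, because $\Lambda$ is then block diagonal.

**(F2) Separators.** Two nodes of a CG can be separated iff they are non-adjacent. In an LWF or MVR CG, non-adjacent nodes $a$ and $b$ are separated by $An(\{a,b\})\setminus\{a,b\}$. In an LWF CG, the parents and neighbours of $b\in B_i$ separate $b$ from the rest of $T_i$ [5, 8, 21].

**(F3) Markov equivalence.** Two AMP CGs, or two MVR CGs, are Markov equivalent iff they have the same skeleton and the same unshielded colliders [2, 23]. Two LWF CGs are Markov equivalent iff they have the same skeleton and the same complexes [5].

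**(F4) Shared models.** A DAG has the same model in all three interpretations. A CG with complete components has the same model in the AMP and MVR interpretations, when its non-directed edges are drawn accordingly [22, Lemma 15]. An LWF CG whose closure graphs are all chordal is Markov equivalent to a DAG [1].

## 3. Optimal translations

Let $\sigma$ and $\tau$ be two different interpretations, the *source* and the *target*.

**Definition 1. Translation**
A $\tau$-CG $H$ is a *translation* of a $\sigma$-CG $G$ if $I(H)\subseteq I(G)$. It is *exact* if $I(H)=I(G)$. It is *optimal* if no $\tau$-CG $F$ satisfies $I(H)\subsetneq I(F)\subseteq I(G)$.

In [22] the word translation means exact translation. In our sense every complete DAG is a translation. Hence optimal translations always exist, and the model of any translation is contained in the model of an optimal one.

**Definition 2. Interpolation property**
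The pair $(\sigma,\tau)$ has the *interpolation property* if, for every $\sigma$-CG $G$ and every $\tau$-CG $H$ with $I(H)\subseteq I(G)$, some model $M$ that is representable in both interpretations satisfies $I(H)\subseteq M\subseteq I(G)$.

The name is borrowed from Craig's interpolation theorem in logic. The property holds iff the model of every optimal translation is representable in the source interpretation. Table 1 summarizes our results.

| | LWF | AMP | MVR |
|---|---|---|---|
| **LWF** | – | Any induced subgraph can occur | Always a DAG |
| **AMP** | Any induced subgraph can occur | – | Any induced subgraph can occur |
| **MVR** | Always a DAG | Always a CG with complete components | – |

Table 1: The optimal translations, up to Markov equivalence, from the interpretation of the row into that of the column. The interpolation property holds exactly for the three entries that begin with "Always".

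Note that the table is not symmetric. The AMP and MVR interpretations share the same models whichever is taken as the source, but only one of the two directions has the interpolation property.

## 4. Translations that stay among the shared models

In the three positive cases the interpolating model is found by adding edges to $G$ itself.

**Definition 3. Completion**
A *completion* of a CG $G$ is a CG obtained by adding, for each component $C$, any number of non-directed edges inside $C$ and of arrows from $pa_G(C)$ to $C$. It is read in the same interpretation as $G$.

A completion has the same components as $G$, each with the same set of parents, and its model is contained in $I(G)$.

**Theorem 1.** *Let $(\sigma,\tau)$ be (LWF, MVR), (MVR, LWF) or (MVR, AMP). Let $G$ be a $\sigma$-CG and $H$ a $\tau$-CG with $I(H)\subseteq I(G)$. Then $G$ has a completion $G'$ with $I(H)\subseteq I(G')\subseteq I(G)$ that is Markov equivalent to a DAG in the first two cases, and to a CG with complete components in the third.*

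The special case $I(H)=I(G)$ gives the descriptions of the shared models found in [22]. The general case lets us list all optimal translations. Call a completion *translatable* if it has an exact translation into $\tau$. Call it *minimal* if it is translatable and contains no other translatable completion as a subgraph.

**Corollary 2.** *In the three cases of Theorem 1, the optimal translations of $G$ are precisely the exact translations of its minimal completions, and different minimal completions have different models. For (LWF, MVR), the minimal completions correspond one-to-one to the ways of choosing a minimal triangulation of each closure graph of $G$.*

In particular an optimal MVR translation of an LWF CG can be found in polynomial time, since a minimal triangulation can [19].

As an example, take the LWF CG $a\to c-d\leftarrow b$. The closure graph of $\{c,d\}$ is a cycle of length four and has two minimal triangulations. Up to Markov equivalence there are therefore two optimal MVR translations: the DAG with $a\to d\leftarrow b$ and $a\to c\leftarrow d$, and its mirror image. Now take the MVR CG $a\to c\leftrightarrow d\leftarrow b$. Its minimal completions for the LWF target add either $a\to d$ or $b\to c$. Its optimal LWF translations are therefore the DAG with $a\to d\leftarrow b$ and $a\to c\to d$, and its mirror image.

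For the LWF target the source need not be a CG. Call an LWF CG *rooted* if no arrow points to an end of an undirected edge.

**Theorem 3.** *Let $G$ be an ancestral graph and $H$ an LWF CG with $I(H)\subseteq I(G)$. Then some rooted LWF CG $F$ satisfies $I(H)\subseteq I(F)\subseteq I(G)$. If $G$ has no undirected edge, then $F$ can be taken to be a DAG.*

An LWF CG is *inclusion optimal* for a distribution $p$ if its model is maximal among the LWF models all of whose statements hold in $p$.

**Corollary 4.** *Consider a DAG over observed variables $V$, latent variables $V_L$ and selection variables $V_S$. Let $p$ be a distribution over $V$ in which $X\perp Y\mid Z$ holds exactly when $Z\cup V_S$ separates $X$ from $Y$ in the DAG. Then every inclusion optimal LWF CG for $p$ is Markov equivalent to a rooted CG, and to a DAG if $V_S=\emptyset$. This applies in particular to every LWF CG that has the fewest edges among those with respect to which $p$ is Markovian.*

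Latent variables often produce models that no DAG over $V$ represents exactly, so one might expect the larger class of LWF CGs to come closer. Corollary 4 shows that it does not. It can also be read as a diagnostic. If an inclusion optimal LWF CG, such as one found by the algorithm of Peña et al. [16] with exact independence information, is not Markov equivalent to a DAG, then the distribution is not faithful to any DAG with latent variables alone.

## 5. Translations that can contain any chain graph

In the other three directions the interpolation property fails in a strong sense.

**Theorem 5.** *Let $(\sigma,\tau)$ be (LWF, AMP), (AMP, LWF) or (AMP, MVR). Let $K$ be any $\tau$-CG over a set $W$, with $m$ non-directed edges. Then there is a $\sigma$-CG $G$, over a superset of $W$ with at most $|W|+6m$ nodes, that has an optimal translation $F$ for which $F_W$ is Markov equivalent to $K$.*

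**Corollary 6.** *None of the three pairs in Theorem 5 has the interpolation property.*

The CG $G$ keeps the arrows of $K$ and replaces each non-directed edge by the subgraph shown in Table 2.

| $(\sigma,\tau)$ | Replacement for the edge between $b$ and $c$ |
|---|---|
| (LWF, AMP) | $b\to s\leftarrow c$, $\quad s\to x-y-z\leftarrow s$ |
| (AMP, LWF) | $b\to s\leftarrow c$, $\quad s-x-y-z-s$, $\quad p\to y\leftarrow q$ |
| (AMP, MVR) | $b\leftarrow x\to c$, $\quad y-v-x$, $\quad q\to v$ |

Table 2: The construction for Theorem 5. All nodes other than $b$ and $c$ are new for each edge.

The first part of each replacement is the familiar representation of an undirected edge by a selected common child, or of a bidirected edge by a latent common parent [18]. Here, however, all nodes are observed. A translation could therefore simply place $s$ after $b$ and $c$, or $x$ before them, and leave $b$ and $c$ non-adjacent. The rest of the replacement supplies independences that a translation can keep only if it does not do so.

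## 6. Meek's conjecture across interpretations

Meek's conjecture for a class of graphs says that whenever $I(H)\subseteq I(G)$, one can pass from $G$ to $H$ by adding single edges and by replacing the current graph with a Markov equivalent one, so that every model on the way contains $I(H)$. It holds for DAGs [3] and LWF CGs [16], but not for AMP CGs [14] or MVR CGs [22]. Theorem 1 shows that the failure for MVR CGs disappears when the end point is an LWF CG.

**Corollary 7.** *Let $G$ be an MVR CG and $H$ an LWF CG with $I(H)\subseteq I(G)$. Then there is a sequence of these operations from $G$ to $H$ that consists of MVR CGs up to some DAG and of LWF CGs from that DAG on. In particular, Meek's conjecture holds within the class of MVR CGs whenever $H$ is a DAG.*

*Proof.* Let $G'$ be the completion given by Theorem 1, and add its missing edges to $G$ one at a time. Each graph obtained is an MVR CG contained in $G'$, so its model contains $I(H)$. Replace $G'$ by a Markov equivalent DAG, read this DAG as an LWF CG, and apply the theorem for LWF CGs [16]. If $H$ is a DAG, apply the theorem for DAGs [3] instead. □

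## 7. Summary and conclusion

We have determined, for every ordered pair of CG interpretations, whether optimal translations can leave the models shared by source and target. For three pairs they cannot, and they are then given by the minimal completions of the source graph. For the other three they can contain any target CG as an induced subgraph, up to Markov equivalence. Thus bidirected edges are never needed to approximate an LWF model optimally, and the undirected edges of LWF CGs are never needed to approximate the model of a DAG with latent variables.

Our results are about independence models, and their application to distributions assumes faithfulness. We have not treated the exact translation problem from LWF to AMP that was left open in [22].

## Appendix A: A lemma on inclusion

**Lemma 8.** *Let $H$ and $F$ be CGs, in any interpretations, with $I(H)\subseteq I(F)$.*

*(a) Nodes that are adjacent in $F$ are adjacent in $H$.*

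*(b) If $(a,b,c)$ is an unshielded triple of a CG and $S$ separates $a$ from $c$ in it, then $b$ is a collider iff $b\notin S$. Hence a triple that is unshielded in both $H$ and $F$ is a collider in both or in neither.*

*(c) If $H$ and $F$ have the same interpretation, and $H_W$ and $F_W$ have the same skeleton, then $H_W$ and $F_W$ are Markov equivalent.*

*Proof.* Part (a) follows from (F2).

For (b) in the AMP and MVR cases, note that the route $(a,b,c)$ is not $S$-open. In the LWF case, if $a\to b\leftarrow c$ and $b\in S$, then $a$ and $c$ are adjacent in the moral graph, which is impossible. If $b$ is not a collider, then $b\in An(\{a,c\})$. So $(a,b,c)$ is a path of the moral graph and $b\in S$. For the last sentence, use a set that separates $a$ from $c$ in $H$, and hence in $F$.

In the AMP and MVR cases (c) follows from (b) and (F3). In the LWF case let $\pi$ be an induced path in $W$ between non-adjacent nodes $a$ and $c$. The set $S=An_H(\{a,c\})\setminus\{a,c\}$ separates $a$ from $c$ in $H$, and hence in $F$.

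Suppose that $\pi$ is a complex of $F$. Then $S$ contains no inner node of $\pi$, since otherwise $a$ and $c$ would be adjacent in the moral graph of $F$. So in $H$ the first edge of $\pi$ is an arrow out of $a$ and the last is an arrow out of $c$. Hence some subpath of $\pi$ is a complex of $H$.

Suppose that $\pi$ is a complex of $H$. Again $S$ contains no inner node of $\pi$. If no subpath of $\pi$ were a complex of $F$, then all nodes of $\pi$ would lie in $An_F(\{a,c\})$. Then $\pi$ would be a path in the moral graph of $F$ that avoids $S$, which is impossible.

A complex is never a proper subpath of another complex of the same graph. Therefore $H_W$ and $F_W$ have the same complexes, and (F3) applies. □

## Appendix B: Lemmas and proofs for Section 4

Throughout this appendix $(B_1,\dots,B_k)$ is a chain consistent with $H$, and the sets $T_i$ refer to it. Theorem 1 follows from (F4) and Lemmas 9, 11 and 12.

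### Translation of LWF CGs to MVR CGs

**Lemma 9.** *If $G$ is an LWF CG and $H$ is an MVR CG with $I(H)\subseteq I(G)$, then $G$ has a completion $G'$ with $I(H)\subseteq I(G')$ whose closure graphs are all chordal.*

*Proof.* Among the completions whose models contain $I(H)$, let $G'$ have the most edges. Assume that the closure graph of a component $C$ of $G'$ has a chordless cycle of length at least four. Choose a node $v$ of the cycle that lies in the latest possible block of the chain. Let $x$ and $y$ be the nodes next to $v$ on the cycle.

The nodes $x$ and $y$ are non-adjacent in the closure graph, so they are not both parents of $C$. Joining them therefore gives a larger completion $G''$. The graphs $G'$ and $G''$ have the same closed sets. Their moral graphs on a closed set $A$ differ at most in the edge $x-y$, and only if $C\subseteq A$.

By the choice of $G'$ and (F1), some pairwise statement $a\perp b\mid S$ of $H$ fails in $G''$. Here $S=T_{i-1}\setminus\{a\}$ for some $i$. Let $A=An_G(S\cup\{a,b\})$. Then $(G'')^m_A$ has a path from $a$ to $b$ that avoids $S$. Since the statement holds in $G'$, this path uses $x-y$, and $C\subseteq A$.

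Both $x$ and $y$ are outside $S$, while at most one node of $T_{i-1}$ is outside $S$. So at least one of them is outside $T_{i-1}$. By its choice, $v$ is then also outside $T_{i-1}$, and thus outside $S$. Replacing $x-y$ by $x-v-y$ connects $a$ to $b$ in $(G')^m_A$ while avoiding $S$. This is a contradiction. □

### Translation of ancestral graphs and MVR CGs to LWF CGs

For a closed set $P$ of an ancestral graph $G$ and $v\in P$, let $D(v,P)$ be the district of $G_P$ that contains $v$. The parent sets used below are the Markov blankets of Richardson's ordered local Markov property [17]. What matters for us is the choice of the ordering.

*Proof of Theorem 3.* Put $A_i=An_G(T_i)$. These are nested closed sets, and $A_k=V$. Call the connected components of the undirected edges of $G$ *units*. A unit with more than one node has no arrowhead pointing into it. We can therefore order the units so that every arrow points forward and every $A_i$ is an initial segment. To do so, sort them by the first $A_i$ that contains them, and break ties topologically. Every initial segment is closed in $G$.

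Let $F$ have the undirected edges of $G$. For each unit $\{v\}$ with a single node, let $P$ be the initial segment ending in $v$, and put
$$pa_F(v)=cl_G(D(v,P))\setminus\{v\}.$$
Then $F$ is a rooted LWF CG that is consistent with the chain of units. It is a DAG if $G$ has no undirected edge.

We claim that $F^m_P=G^m_P$ for every initial segment $P$, and use induction. Appending a unit with several nodes adds its undirected edges to both graphs. Appending $\{v\}$ merges some of the old districts with $v$ into $D(v,P)$ and leaves the others unchanged. Every merged district $D$ satisfies $cl_G(D)\subseteq cl_G(D(v,P))$. So both graphs change by making $cl_G(D(v,P))$ complete, which proves the claim.

A pairwise statement of $F$ has the form $a\perp b\mid P\setminus\{a,b\}$, with $b$ in the last unit of $P$. Since $b$ is not a parent of any node in $P$, the nodes $a$ and $b$ are non-adjacent in $F^m_P=G^m_P$. So the statement holds in $G$, and $I(F)\subseteq I(G)$ by (F1).

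A pairwise statement of $H$ has the form $a\perp b\mid T_i\setminus\{a,b\}$, with $a,b\in T_i$. It holds in $G$, so it is a separation in $G^m_{A_i}=F^m_{A_i}$. The set $A_i$ contains $T_i$ and is closed in $F$. So the statement holds in $F$, and $I(H)\subseteq I(F)$ by (F1). □

Now let $G$ be an MVR CG. Say that a chain $\gamma=(Q_1,\dots,Q_r)$ *refines* $G$ if each block lies inside a component of $G$ and each arrow of $G$ points to a later block. Put $P_j=Q_1\cup\dots\cup Q_j$, and for $v\in Q_j$ put $D_v=D(v,P_{j-1}\cup\{v\})$. Define the MVR CG $G^\gamma$ as follows:

- the parents of $v$ are $cl_G(D_v)\setminus\{v\}$;
- two nodes of $Q_j$ are joined by a bidirected edge iff they lie in the same district of $G_{P_j}$.

This CG is consistent with $\gamma$ and has complete components.

**Lemma 10.** *If $\gamma$ refines the MVR CG $G$, then $G^\gamma$ is Markov equivalent to a completion of $G$.*

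*Proof.* The graph $G^\gamma$ contains all arrows and all adjacencies of $G$. Each of its edges either lies inside a component $C$ of $G$ or is an arrow from $pa_G(C)$ to $C$. So we obtain a completion $G'$ by making bidirected every arrow of $G^\gamma$ that lies inside a component of $G$. No collider is lost in this step. By (F3) it suffices to show that no unshielded collider is created.

A new collider $(t,a,b)$ involves an arrow of $G^\gamma$ out of $a$ that lies inside a component $C$ of $G$. Say that this arrow is $a\to b$, with $b\in Q_j$. Then $a\in D_b$. There are two cases for the other edge in $G^\gamma$.

*Case 1.* It is $t\to a$ or $t\leftrightarrow a$. Let $a\in Q_h$, so that $h<j$. Then $t\in cl_G(D(a,P_h))$ and $D(a,P_h)\subseteq D_b$. Hence $t$ is a parent of $b$.

*Case 2.* It is $a\to t$ with $t\in C$. Then $a\in D_t\cap D_b$. By symmetry assume that $t\in Q_h$ with $h\le j$. If $h<j$, then $D_t\subseteq D_b$ and $t$ is a parent of $b$. If $h=j$, then $t$ and $b$ lie in one district of $G_{P_j}$, so $t\leftrightarrow b$.

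In both cases $t$ and $b$ are adjacent, so the collider is not unshielded. □

**Lemma 11.** *If $G$ is an MVR CG and $H$ is an LWF CG with $I(H)\subseteq I(G)$, then $G$ has a completion that is Markov equivalent to a DAG and whose model contains $I(H)$.*

*Proof.* In the proof of Theorem 3 all units are now single nodes. Their ordering is a chain $\gamma$ that refines $G$, and the DAG $F$ constructed there is $G^\gamma$. Apply Lemma 10. □

### Translation of MVR CGs to AMP CGs

**Lemma 12.** *If $G$ is an MVR CG and $H$ is an AMP CG with $I(H)\subseteq I(G)$, then $G$ has a completion that is Markov equivalent to a CG with complete components and whose model contains $I(H)$.*

*Proof.* Put $A_0=\emptyset$ and $A_i=An_G(T_i)$. Let the blocks of $\gamma$ be the non-empty sets $C\cap(A_i\setminus A_{i-1})$, where $C$ is a component of $G$. Order them first by $i$ and then by a topological order of the components. Then $\gamma$ refines $G$. Every $A_i$ is an initial segment of $\gamma$, and is therefore closed in $F=G^\gamma$. By Lemma 10 and (F1) it suffices to verify the pairwise statements of $H$ in $F$.

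Each district of $F$ has the form $E=D\cap Q_j$, where $D$ is a district of $G_{P_j}$, and it satisfies $cl_F(E)\subseteq cl_G(D)$. Hence, for every $i$,
$$F^m_{A_i}\subseteq G^m_{A_i}.\tag{1}$$

First consider a pairwise statement $a\perp b\mid T_i\setminus\{a,b\}$ with $a,b\in B_i$. It is a separation in $G^m_{A_i}$, so it holds in $F$ by (1).

Next consider a pairwise statement $a\perp b\mid S$ with $a\in T_{i-1}$, $b\in B_i$ and $S=T_{i-1}\setminus\{a\}$. It is a separation in $G^m_A$, where $A=A_{i-1}\cup An_G(b)$. Put $R=A\setminus A_{i-1}$, which is disjoint from $S$ and contained in $A_i$. We make two observations.

- Every $v\in R$ has a directed path to $b$ in $G$. This path lies in $R$, because $A_{i-1}$ is closed.
- Every $v\in R$ has $D_v\subseteq A_{i-1}\cup\{v\}\subseteq A$, by the definition of $\gamma$. So every parent of $v$ in $F$ belongs to $A$ and is adjacent to $v$ in $G^m_A$.

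It follows that $A$ is closed in $F$. It also follows that every node of $cl_F(R)\setminus S$ is connected to $b$ in $G^m_A$ by a path that avoids $S$.

Assume that $F^m_A$ has a path from $a$ to $b$ that avoids $S$. Each district of $F_A$ lies in $A_{i-1}$ or in $R$. So each edge of the path belongs to $F^m_{A_{i-1}}$ or has both ends in $cl_F(R)$. Edges of the first kind are in $G^m_A$ by (1). Follow the path from $a$ until it ends or reaches an edge of the second kind. In the latter case continue to $b$ in $G^m_A$ as above. This connects $a$ to $b$ in $G^m_A$ while avoiding $S$, which is a contradiction. So the statement holds in $F$. □

### The corollaries

*Proof of Corollary 2.* The model of a translatable completion is the model of a translation. Conversely, by Theorem 1 and (F4), the model of every translation is contained in that of a translatable completion. So these two families of models have the same maximal elements. For completions $G'$ and $G''$, Lemma 8(a) shows that $I(G'')\subseteq I(G')$ iff $G'$ is a subgraph of $G''$. This proves the first sentence.

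For (LWF, MVR), a completion with chordal closure graphs is translatable by (F4). Conversely, apply Lemma 9 to a translatable completion and its exact translation. The completion obtained has the same model, so by Lemma 8(a) no edge was added and the closure graphs were already chordal. Finally, choosing a completion amounts to choosing, independently for each component, a set of edges to add to its closure graph. □

*Proof of Corollary 4.* The independences of $p$ form the model of an ancestral graph over $V$, which has no undirected edge if $V_S=\emptyset$ [18, Section 4]. The first claim thus follows from Theorem 3. For the second, let $H$ have the fewest edges, and let $F$ be an LWF CG with $I(H)\subseteq I(F)$ with respect to which $p$ is Markovian. By Lemma 8(a) and the choice of $H$, the two graphs have the same skeleton. By Lemma 8(c) they are Markov equivalent, so $H$ is inclusion optimal. □

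## Appendix C: Lemmas and proofs for Section 5

*Proof of Theorem 5.* Let $C_1,\dots,C_k$ be the components of $K$ in a topological order, and let $G$ be given by Table 2. In each of Lemmas 13, 14 and 15 we specify a chain of the nodes of $G$ whose restriction to $W$ is $(C_1,\dots,C_k)$. We let $H$ be the $\tau$-CG consistent with this chain in which two nodes are non-adjacent iff their statement in (F1) holds in $G$. Then $I(H)\subseteq I(G)$. The lemmas prove the following.

(i) Nodes of $W$ that are non-adjacent in $K$ are non-adjacent in $H$.

(ii) If $F$ is a $\tau$-CG with $I(H)\subseteq I(F)\subseteq I(G)$, then the ends $b$ and $c$ of every non-directed edge of $K$ are adjacent in $F$.

Let $F$ be an optimal translation whose model contains $I(H)$. By Lemma 8(a), $F$ has all adjacencies of $G$ and only adjacencies of $H$. The arrows of $K$ are in $G$. Together with (i) and (ii), this shows that $F_W$ and $H_W$ both have the skeleton of $K$. By the choice of the chain we have $H_W=K$. By Lemma 8(c), $F_W$ is Markov equivalent to $K$. □

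Below we use without comment that $F$ has all adjacencies of $G$ and all non-adjacencies and separations of $H$.

**Lemma 13.** *For (LWF, AMP) there is a chain for which (i) and (ii) hold.*

*Proof.* The replacement is $b\to s\leftarrow c$ and $s\to x-y-z\leftarrow s$. Let $B_i$ consist of $C_i$ and the new nodes of all edges inside $C_i$. The sets $T_i$, and the sets $T_{i-1}\cup\{w\}$ with $w\in C_i$, are closed in $G$.

In the moral graph of $T_{i-1}\cup\{w\}$, the node $w$ is adjacent only to its parents in $K$. In $G^m_{T_i}$, two nodes of $C_i$ are adjacent only if they have a common child $s$, that is, only if they are adjacent in $K$. This proves (i).

Fix an edge $b-c$ in $C_i$. The pairs $\{s,y\}$, $\{x,z\}$, $\{b,x\}$ and $\{c,x\}$ are non-adjacent in $G^m_{T_i}$. So each of them is separated by the rest of $T_i$ in $H$, and hence in $F$. By Lemma 8(b), the cycle $s,x,y,z$ is chordless in $F$ and has no collider.

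If one edge of this cycle were an arrow, the next edge would have to be an arrow in the same direction. Repeating this gives a directed cycle. So $s-x$ is undirected in $F$. By Lemma 8(b) the triples $(b,s,x)$ and $(c,s,x)$ are not colliders either. So $F$ contains neither $b\to s$ nor $c\to s$.

Thus $s$ is not a collider on $(b,s,c)$ in $F$, although it is an unshielded collider in $G$. By Lemma 8(b), $b$ and $c$ must be adjacent in $F$. This proves (ii). □

**Lemma 14.** *For (AMP, LWF) there is a chain for which (i) and (ii) hold.*

*Proof.* The replacement is $b\to s\leftarrow c$, $s-x-y-z-s$ and $p\to y\leftarrow q$. Let an initial block $B_0$ contain all nodes $p$ and $q$. Let $B_i$ consist of $C_i$ and the nodes $s,x,y,z$ of all edges inside $C_i$. Every $T_i$ is closed in $G$.

Suppose that $u,w\in T_i$ are not separated in $G$ by the rest of $T_i$, and take a shortest open route between them. It stays in $T_i$, since otherwise it would have a collider outside $T_i$. So all its inner nodes are colliders. In an AMP CG at most two consecutive nodes are colliders, and they are joined by an undirected edge. It follows that $u$ and $w$ both lie in $cl_G(\{t\})$ for a node $t\in T_i$, or in $cl_G(\{t,t'\})$ for an edge $t-t'$ inside $T_i$. For $i=0$ this is impossible. For $i\ge1$ it means that they both lie in $cl_K(\{t\})$ for some $t\in W\cap T_i$, or in one of the sets
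$$\{b,c,s,x\},\quad\{b,c,s,z\},\quad\{p,q,y,x\},\quad\{p,q,y,z\}$$
of some replaced edge.

A node of $C_i$ is not a parent of any node of $W\cap T_i$, so (i) follows. For an edge $b-c$ in $C_i$ we also obtain the following statements of $H$:
$$p\perp q\mid B_0\setminus\{p,q\},\qquad x\perp z\mid T_i\setminus\{x,z\},\qquad b\perp p\mid T_i\setminus\{b,p\}.$$

Assume that $b$ and $c$ are non-adjacent in $F$. By Lemma 8(b), $F$ contains $b\to s\leftarrow c$ and $p\to y\leftarrow q$. Take a chain consistent with $F$. By symmetry we may assume that $x$ is not in a later block than $z$. Let $Z$ be the set of parents and neighbours of $z$ in $F$. By (F2), $Z$ separates $z$ from $x$ in $F$, and hence in $G$.

The routes $x-s-z$ and $x-y-z$ of $G$ show that $s,y\in Z$. The routes
$$x-s\leftarrow b\to s-z\qquad\text{and}\qquad x-y\leftarrow p\to y-z$$
then show that $b,p\in Z$. Since $F$ contains $b\to s$ and $p\to y$, the nodes $b$ and $p$ lie in strictly earlier blocks than $z$. Hence $b\to z\leftarrow p$ is in $F$. By Lemma 8(b) this contradicts $b\perp p\mid T_i\setminus\{b,p\}$, because $z\in T_i$. This proves (ii). □

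**Lemma 15.** *For (AMP, MVR) there is a chain for which (i) and (ii) hold.*

*Proof.* The replacement is $b\leftarrow x\to c$, $y-v-x$ and $q\to v$. Let an initial block $B_0$ contain all nodes $q$ and $y$. It is followed by $C_1,\dots,C_k$, then by a block with all nodes $v$, and finally by a block with all nodes $x$.

For (i), let $w\in C_i$ and $u\in W\cap T_i$ be non-adjacent in $K$, and put $S=T_{i-1}\setminus\{u\}$. Assume that $G$ has an $S$-open route between them. The nodes $q$ and $y$ are in $S$ and are never colliders, so they do not occur on it. A node $v$ then occurs only in a detour $x-v-x$, which can be replaced by $x$. What remains is an $(S\cap W)$-open route in the DAG obtained from $K$ by replacing each $b\leftrightarrow c$ with $b\leftarrow x\to c$. This DAG has the same separations among the nodes of $W$ as $K$ [18, Section 6]. But $u\perp w\mid S\cap W$ is a pairwise statement of $K$. This contradiction proves (i).

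For (ii), fix an edge $b\leftrightarrow c$. Every route in $G$ that starts at $q$ and continues beyond $v$ has a collider at $v$. So in $H$ the node $q$ is adjacent to no node of $B_0\cup W$. This set is closed in $H$, and therefore $H$ satisfies
$$q\perp y\mid\emptyset,\qquad q\perp b\mid\emptyset,\qquad q\perp c\mid\emptyset.$$

Let $Z$ consist of all nodes except $y$ and those of the last block. It contains $v$ and $q$. A $Z$-open route from $y$ to $x$ would have to begin with $y-v\leftarrow q$, and would then be blocked at $q$. So $x\perp y\mid Z$ holds in $G$, and it is a pairwise statement of $H$.

By Lemma 8(b), the triple $(q,v,y)$ is a collider in $F$ and the triple $(y,v,x)$ is not. Hence $v\to x$ is in $F$. If $F$ had a directed path from $x$ to $b$ or $c$, then $q,v$ followed by this path would be a route without colliders. This contradicts $q\perp b\mid\emptyset$ or $q\perp c\mid\emptyset$. So $x\notin An_F(\{b,c\})$.

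If $b$ and $c$ were non-adjacent in $F$, then by (F2) a set not containing $x$ would separate them in $F$, and hence in $G$. This is impossible because of the route $b\leftarrow x\to c$. This proves (ii). □

*Proof of Corollary 6.* We apply Theorem 5 to a suitable $K$ and show that no $\sigma$-CG $E$ has the same model as the optimal translation $F$. By Lemma 8, such an $E$ would have the same skeleton and the same unshielded colliders as $F$. By (F3), $F_W$ has the skeleton of $K$ and its unshielded colliders, and in the LWF case also its complexes.

For (LWF, AMP), take $K$ to be $v_1\to v_2-v_3\leftarrow v_4$. Both $v_2$ and $v_3$ are unshielded colliders. So $E$ would contain both $v_3\to v_2$ and $v_2\to v_3$.

For (AMP, LWF), take the same graph, now read as a complex. Neither $v_2$ nor $v_3$ is a collider on this path in $F$, and hence neither is in $E$. The set $S=An_F(\{v_1,v_4\})\setminus\{v_1,v_4\}$ separates $v_1$ from $v_4$ in $F$ and contains neither $v_2$ nor $v_3$. But the path is $S$-open in $E$.

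For (AMP, MVR), take $K$ to be $v_1\leftrightarrow v_2\leftrightarrow v_3\leftrightarrow v_4\leftrightarrow v_5$. Then $E$ would have three consecutive colliders, which is impossible in an AMP CG. □
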